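# THE MEAN QUEUE LENGTH AND THE OPTIMAL NUMBER OF SERVERS OF AN M/G/c QUEUE ARE #P-HARD TO COMPUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Streaming staffing policies spend their simulation budget on an $M/G/c$ model whose parameters have all been specified. We ask whether a rapidly convergent numerical method could do this work instead. Fix $c\ge2$, a rational arrival rate $\lambda$ and an arbitrarily small $\theta>0$ with $\lambda(1+\theta)<c$, and draw service times uniformly from an input list of rationals in $[1,1+\theta]$. We prove that computing the mean queue length to a tolerance $\delta$, given in binary, is #P-hard, both in steady state and over an input horizon. Under the randomized exponential time hypothesis, the worst-case cost grows as a positive power of $1/\delta$, as it does for Monte Carlo. Both conclusions also hold for choosing between $c$ and $c+1$ servers, even when $c=1$.

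## 1 INTRODUCTION

Lambert et al. (2025) study the staffing of an $M/G/c$ queue from streaming data. In each period their policy re-estimates the arrival rate, simulates every candidate number of servers and chooses the apparent best. The service distribution is known, so the simulation serves only to evaluate a fully specified model. Their central limit theorem shows that its budget must grow linearly in the number of periods to keep pace with the data. A numerical method whose cost was polynomial in the number of correct digits would need only polylogarithmic work. One may therefore ask whether such a method exists, or whether the best number of servers can at least be identified that quickly.

The Pollaczek–Khinchine formula settles the stationary problem for one server, and Crommelin (1932) solved it for constant service times. For two servers, Knessl et al. (1990) reduce it to an integral equation. No general formula is known (Kingman 2009). Gupta et al. (2010) show that two moments of the service time do not determine the mean delay, even approximately. Their obstacle is missing information, so it does not apply when the whole distribution is given.

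Computational obstacles have been proved for other models. Papadimitriou and Tsitsiklis (1999) treat the control of queueing networks of unbounded size. Kleinberg, Rabani, and Tardos (2000) show that tail probabilities of sums of independent variables are #P-hard, and we borrow the idea of encoding a knapsack count in such a sum. The closest result we know is that of Moseley et al. (2026), who prove that evaluating a list scheduling policy on parallel machines is #P-hard. There, a finite set of jobs is given and each has its own distribution. We know of no hardness result for a single first-come first-served station with Poisson arrivals and i.i.d. service times.

We prove such a result for every fixed $c\ge2$ and every fixed stable rational arrival rate. The service times are listed in binary and may be confined to an arbitrarily short interval. Thus the stationary problem passes from a closed form at $c=1$ to #P-hardness at $c=2$. The main step is an estimate for a light-traffic coefficient of order $cm$. After differencing in the service distribution, its leading term has the form of the light-traffic limit of Burman and Smith (1983), applied to an $m$-fold convolution. That convolution can count subset sums.

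Section 2 defines the computational problems and Section 3 gives upper bounds. Section 4 proves the lower bounds, first for evaluation and then for selection. Two analytic lemmas are proved in the appendix.

## 2 PROBLEM STATEMENT

Customers arrive in a Poisson process of rate $\eta$, have i.i.d. service times with law $G$, and are served in order of arrival by $c$ servers. Each server has a *release time*, at which it finishes the work assigned to it so far. Customer $j$, with arrival time $a_j$ and service time $s_j$, starts at
$$B_j=\max\{a_j,\ \text{smallest release time}\},\tag{1}$$
and that release time is replaced by $B_j+s_j$. Start times are continuous and nondecreasing in the service times and initial release times (Kiefer and Wolfowitz 1955). In particular, deleting a customer or adding a server delays nobody.

Let $Q(t)$ be the number waiting at time $t$, starting from an empty system. Following Lambert et al. (2025), with a linear staffing cost, define
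$$\alpha_T(c;\eta,G)=\frac1T\int_0^T\mathbb E[Q(t)]\,dt,\qquad f(c)=\alpha_T(c;\lambda,G)+\beta c .$$
We write $\alpha_\infty$ for the stationary mean queue length.

**Assumption 1** The integer $c\ge1$ and the rationals $\lambda>0$ and $\theta\in(0,1]$ are fixed, with $\lambda(1+\theta)<c$. The law $G$ is uniform on a finite list of rationals in $[1,1+\theta]$, with repetitions allowed.

An instance consists of the list, a tolerance $\delta=2^{-b}$ and, where relevant, rationals $T\ge1$ and $\beta\ge0$. We consider two problems.

- **Evaluation:** return $\alpha_T(c;\lambda,G)$ to within $\delta$.
- **Selection:** return $c'\in\{c,c+1\}$ with $f(c')\le\min\{f(c),f(c+1)\}+\delta$.

Each has a *transient* version, with $T$ in the input, and a *stationary* version, with $T=\infty$. The size $\ell$ of an instance is its length in binary, so $\ell\ge b$. In the transient version we add $\lceil T\rceil$ to $\ell$, so that one replication takes polynomial time. Constants may depend on $c,\lambda,\theta$. Hardness refers to polynomial-time Turing reductions.

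The lower bounds on running time use the randomized exponential time hypothesis.

**Assumption 2** There is $s_*>0$ such that no bounded-error randomized algorithm decides 3-SAT in time $O(2^{s_*N})$, where $N$ is the number of variables plus the number of clauses.

By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), this is equivalent to the usual form, which counts only variables.

## 3 EVALUATION PROCEDURES

Let $L_t(\eta)$ and $W_t(\eta)$ be the mean queue length and the mean virtual waiting time at time $t$, with $t=\infty$ denoting steady state. Then
$$L_\infty(\eta)=\eta W_\infty(\eta),\qquad \bar L_T:=(T+1)\alpha_{T+1}-T\alpha_T=\int_T^{T+1}L_t\,dt .\tag{2}$$

Light-traffic expansions and analyticity in the arrival rate are classical (Reiman and Simon 1989; Zazanis 1992). We need a version that is uniform in $G$, proved in Appendix A.

**Lemma 1** Under Assumption 1 there are constants $\varrho,\gamma,C>0$, independent of $G$, such that the following hold for $y_t=L_t$ and for $y_t=W_t$.

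(i) $0\le y_\infty(\lambda)-y_t(\lambda)\le Ce^{-\gamma t}$.

(ii) For $0\le t\le\infty$, $y_t$ extends analytically to $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,\lambda])<\varrho\}$, and $|y_t|\le C$ there.

(iii) If $t>2j$, the Taylor coefficients of $y_t$ and $y_\infty$ at zero agree up to order $j$.

The following routine upper bounds provide the benchmark for Section 4.

**Theorem 1** Under Assumption 1, Evaluation and Selection can be solved

(i) in both versions, with probability at least $2/3$, in time $\operatorname{poly}(\ell)\,\delta^{-2}$;

(ii) in both versions, in time $\operatorname{poly}(\ell)$ with a #P oracle;

(iii) in the stationary version, in deterministic time $\operatorname{poly}(\ell+D)$, if all service times are multiples of $1/D$ for an integer $D$.

*Proof of Theorem 1.* Selection requires two evaluations. By (2) and Lemma 1(i), stationary evaluation reduces to two transient evaluations with $T=O(b)$ and tolerance $\delta/O(b)$.

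The time-average queue length is at most the number of arrivals. We may therefore discard outcomes with more than $N_0=O(T+b)$ arrivals, at a cost of $\delta/4$ in the mean. Moving the arrivals by at most $d$, without changing their order, moves each start time by at most $d$ and the time average by at most $2N_0d$. After rounding times and probabilities, $\alpha_T$ is thus within $\delta/2$ of the mean of a polynomial-time function of $\operatorname{poly}(\ell)$ fair bits, with dyadic values in $[0,N_0]$. Sampling and Chebyshev's inequality give (i). Exact summation with the oracle gives (ii).

For (iii), round each arrival up to a multiple of $1/D$, keeping the order. By (1), this rounds each start time up in the same way, so $Q$ is unchanged at grid times. The number of arrivals so far (truncated at $N_0$), the number waiting and the $c$ residual service times form a Markov chain with $\operatorname{poly}(b+D)$ states. Iterate it up to time $O(b)$ and apply Lemma 1(i). □

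## 4 HARDNESS RESULTS

Section 4.1 shows that values near the fixed arrival rate reveal the light-traffic coefficients, and estimates a difference of those coefficients. Sections 4.2 and 4.3 apply this estimate to the two problems.

### 4.1 Light-Traffic Coefficients

The next lemma is a quantitative form of continuation along a chain of discs; see Trefethen (2020) for the loss of accuracy in this process. Its proof is in Appendix A.

**Lemma 2** Let $g$ be analytic on $\Omega$, real on the real axis and bounded by $C$. Its $j$th Taylor coefficient at zero can be computed to within $2^{-b}$ in time $\operatorname{poly}(j+b)$. The computation uses the values of $g$ at $O(j+b)$ rational points of $[\lambda,(1+\theta/3)\lambda]$, each to accuracy $2^{-O(j+b)}$.

Let $\omega_n(G)$ be the coefficient of $\eta^n$ in $W_\infty(\eta)$. Let $w(a,s)$ be the virtual waiting time at time zero produced by customers with arrival times $a$ and service times $s$. For fixed $n$ and a finite signed measure $\mu$, put
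$$I_j^c(\mu)=\int_{-(2n+1)<a_1<\dots<a_j<0}\ \int w(a,s)\,\mu^{\otimes j}(ds)\,da .$$
Conditioning on the number of arrivals gives $W_{2n+1}(\eta)=e^{-(2n+1)\eta}\sum_j\eta^jI_j^c(G)$. By Lemma 1(iii), $\omega_n(G)$ equals $I_n^c(G)$ plus a linear combination of the $I_j^c(G)$ with $j<n$.

Now take two distributions $G_0,G_1$, and put $\nu=G_1-G_0$ and $G_t=G_0+t\nu$. Then $\omega_n(G_t)$ is a polynomial in $t$ of degree at most $n$, whose coefficient of $t^n$ is $I_n^c(\nu)$. Hence
$$I_n^c(\nu)=\frac{n^n}{n!}\sum_{i=0}^n(-1)^{n-i}\binom ni\,\omega_n(G_{i/n}).\tag{3}$$

Because $\nu$ has total mass zero, an arrival pattern contributes nothing to $I_n^c(\nu)$ unless every service time affects $w$. The dominant surviving patterns will be those in which the servers work in step for $m$ rounds. For $n=cm$ and $k=n-c$, let $v$ be the volume of
$$\Pi=\{0<u_2<\dots<u_{k+1}:\ u_j<\lceil j/c\rceil\text{ for all }j\}.$$
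The number $k!\,v$ counts the placements of $k$ labelled points in $m$ cells with at least $ci-1$ points in the first $i$ cells, for each $i<m$. It is a positive integer, computable in polynomial time by dynamic programming over the cells.

**Lemma 3** Let $G_0,G_1$ be distributions on $[1,1+\varepsilon]$ with equal means. Suppose that $n>c$ and $n\varepsilon<1$.

(i) $|I_n^c(\nu)|\le n\,15^n\varepsilon^{c+1}$.

(ii) If $c\ge2$ and $n=cm$ with $m\ge2$, then
$$\Big|I_n^c(\nu)-\frac v{c!}\int_0^\infty P(y)^c\,dy\Big|\le n^3\,15^n\varepsilon^{c+2},\qquad P(y):=\int(x-y)^+\,\nu^{*m}(dx).$$

*Proof of Lemma 3.* **Step 1: integrating out the first $c$ customers.** Suppose that $a_1<-2n$. If all service times were $2$, the system would be empty at some time in $(a_1,0)$. By monotonicity it is empty at that time for every $s\in[1,2]^n$. So $w$ does not depend on $s_1$, and its integral against $\nu^{\otimes n}$ is zero. We may therefore replace the lower limit in $I_n^c(\nu)$ by the two conditions $a_{c+1}>-2n$ and $a_1>a_{c+1}-2n$.

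Shift time so that $a_{c+1}=0$. The first $c$ customers start on arrival. They affect later customers only through the numbers $(a_i+s_i)^+$, and do so symmetrically. We may thus integrate their arrival times independently over $(-2n,0)$ and divide by $c!$.

Let $\bar\nu(r)=\nu((r,\infty))$. This function vanishes outside $[1,1+\varepsilon]$ and has absolute value at most one. Its integral is zero because the means agree. If $\phi$ is continuous and is constant on $(-\infty,0]$, then
$$\int_{-2n}^0\!\int\phi(a+s)\,\nu(ds)\,da=\int\phi(r)\,[\bar\nu(r)-\bar\nu(r+2n)]\,dr=\int\phi(r)\,\bar\nu(r)\,dr .$$
Applying this identity $c$ times replaces the first $c$ customers by initial release times $r_1,\dots,r_c\in[1,1+\varepsilon]$.

Relabel the other customers $1,\dots,k$, where $k=n-c$, with arrival times $0=u_1<\dots<u_k$. Treat the observation time $u_{k+1}$ as the arrival of customer $k+1$, so that $w=B_{k+1}-u_{k+1}$. Constants integrate to zero, and we obtain
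$$I_n^c(\nu)=\frac1{c!}\int_{0<u_2<\dots<u_{k+1}<2n}H(u)\,du,\qquad H(u)=\iint B_{k+1}\prod_{i=1}^c\bar\nu(r_i)\,dr\ \nu^{\otimes k}(ds).\tag{4}$$

By induction in (1), $B_{k+1}$ differs from its value at $r=s=\mathbf 1$ by at most $(k+1)\varepsilon\le n\varepsilon$. Subtract that value inside $H$. Since $\int|\bar\nu|\le\varepsilon$ and $\nu$ has total variation at most $2$,
$$|H(u)|\le n2^n\varepsilon^{c+1}.\tag{5}$$
The domain in (4) has volume $(2n)^k/k!\le e^{2n}$, and $2e^2<15$. This proves (i).

**Step 2: patterns in $\Pi$.** Let $n=cm$ and $u\in\Pi$. For $1\le i<m$, call customers $c(i-1)+1,\dots,ci$ round $i$.

Inductively, all release times before round $i$ lie in $[i,i+i\varepsilon]$. The customers of that round have all arrived by time $i$. A server that takes one of them is next released no earlier than $i+1>i+i\varepsilon$. Each server therefore takes exactly one customer of the round, without idling, and the induction continues.

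The assignment within a round is a permutation determined by earlier variables, and $\nu^{\otimes c}$ is invariant under permutations. By Fubini's theorem, the final release times $(Y_1,\dots,Y_c)$ have signed law $\sigma^{\otimes c}$, where $\sigma=(\bar\nu(r)\,dr)*\nu^{*(m-1)}$. Moreover $\sigma((y,\infty))=P(y)$. Since $u_{k+1}<m$, we have $B_{k+1}=\min_iY_i=\int_0^\infty\prod_i\mathbb 1\{Y_i>y\}\,dy$. Thus
$$H(u)=\int_0^\infty P(y)^c\,dy\qquad(u\in\Pi).$$

**Step 3: other patterns.** Call $u$ *regular* if each of $u_2,\dots,u_{k+1}$ is at distance greater than $n\varepsilon$ from $\mathbb Z$. We claim that $H(u)=0$ for regular $u\notin\Pi$.

Tracing (1) backwards writes each start time as a root plus the service times of a chain of distinct earlier customers. The root is an initial release time $r_i$ or an arrival time $u_l$ with $l\ge2$. In these two cases, the start time and the start times of all members of its chain lie respectively in
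$$Z_0=\mathbb Z+[0,n\varepsilon]\qquad\text{or}\qquad Z_1=\bigcup_{l\ge2}\big(u_l+\mathbb Z+[0,n\varepsilon]\big).$$
For regular $u$ these closed sets are disjoint. By continuity, the set containing $B_j$ is the same for all $(r,s)\in[1,1+\varepsilon]^n$. Call its index the *type* of customer $j$.

Suppose that customer $j\le k$ and customer $k+1$ have different types. Then $B_{k+1}$ always equals one of finitely many expressions that do not involve $s_j$. Being continuous, it is constant in $s_j$, and so $H(u)=0$.

It remains to find such a $j$. Customer $1$ has type $0$. As $u\notin\Pi$, there is a first $l$ with $u_l>\lceil l/c\rceil$. At $r=s=\mathbf 1$ customer $l$ starts on arrival, and so has type $1$. If customer $k+1$ has type $1$, take $j=1$. Otherwise take $j=l$. This proves the claim.

The irregular patterns have volume at most $2kn\varepsilon\,(2n)^k/k!\le2n^2e^{2n}\varepsilon$. Multiplying by (5) and dividing by $c!\ge2$ proves (ii). □

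### 4.2 Evaluating the Mean Queue Length

For a list $A$ of nonnegative integers and a given $m$, let $R_A(x)$ count the ordered $m$-tuples of positions in $A$, with repetition, whose entries sum to $x$. Put
$$\mathcal E(A)=\sum_xR_A(x)^c .$$

**Lemma 4** Fix $c\ge2$. From a 3-CNF formula with $N$ variables plus clauses, one can construct in polynomial time an integer $m\ge2$ with $m=O(N/\log N)$, and two lists $A,A'$ of $O(N^2)$ integers of $O(N)$ bits. The number of satisfying assignments can be recovered in polynomial time from $\mathcal E(A)-\mathcal E(A')$.

*Proof of Lemma 4.* The reduction in Cormen et al. (2009, Section 34.5.5) produces $2N$ positive integers and a target $\tau_0$, each with at most $N$ decimal digits. Its slack values, $1$ and $2$ for each clause, complete a satisfying assignment in exactly one way. So the number $S$ of subsets summing to $\tau_0$ is the number of satisfying assignments.

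Split the integers into $m=\lceil2N/\lceil\log_2N\rceil\rceil$ groups of size at most $\lceil\log_2N\rceil$. Let $U_0$ be one more than the larger of $\tau_0$ and $m$ times their total. For each group $g=0,\dots,m-1$ and each subset of it, create an entry equal to the subset's sum plus $U_0(m+1)^g$. Put $\tau=\tau_0+U_0\sum_g(m+1)^g$. An $m$-tuple of entries summing to $\tau$ must use each group once, so exactly $m!\,S$ tuples do so. There are $O(N^2)$ entries, each with $O(N+m\log m)=O(N)$ bits.

Let $U$ be the largest of $\tau$ and these entries, and put $V=mU+1$. Form $A_0$ by adding $V$ to each entry and appending one zero. Set
$$K=mV+\tau,\qquad K'=(m+1)V,\qquad A=A_0\cup\{K\},\qquad A'=A_0\cup\{K'\}.$$
Any $m-1$ entries of $A_0$ sum to less than $mV$, so $R:=R_{A_0}(K)=m!\,S$.

Classify the tuples from $A$ by the number $j$ of times they use $K$. For $j\ge1$ their sums lie in $[jK,(j+1)K)$. For $j=0$ their sums are below $(m+1)V\le K+V$. For $j=1$, exactly $m$ tuples have sum $K$, and the others have sum at least $K+V$. Hence $K$ is the only sum that different classes can share. With $K'$ in place of $K$, no sum is shared. Therefore
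$$\mathcal E(A)-\mathcal E(A')=(R+m)^c-R^c-m^c .$$
For $c\ge2$ this is strictly increasing in $R\ge0$, so bisection recovers $R$ and then $S$. □

**Theorem 2** Let Assumption 1 hold with $c\ge2$. The following apply to both versions of Evaluation.

(i) The problem is #P-hard.

(ii) Under Assumption 2, there is $\kappa=\kappa(c,\lambda,\theta)>0$ such that no randomized algorithm solves it with probability at least $2/3$ in time $\operatorname{poly}(\ell)\,\delta^{-\kappa}$.

*Proof of Theorem 2.* Let $A$ be either list from Lemma 4, with $q$ entries and largest entry $M$, and put $n=cm$. We compute $\mathcal E(A)$ by calls to Evaluation. Note that
$$n\log(nq)+\log M=O(N).\tag{6}$$

**Step 1: the service distributions.** Let $X$ be a uniformly chosen entry of $A$, and let $Y$ be independent of $X$ and uniform on $\{0,2\}$. For a small $h>0$, let $G_0$ be the law of $1+h(2mX+1)$ and $G_1$ the law of $1+h(2mX+Y)$. They have equal means and lie on $[1,1+\varepsilon]$, where $\varepsilon=h(2mM+2)$. Each mixture $G_{i/n}$ is uniform on a list of length $2nq$.

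Define
$$p(y)=\sum_{i=0}^{2m}(-1)^i\binom{2m}i(i-y)^+,\qquad \chi=\int p(y)^c\,dy .$$
The function $p$ vanishes outside $(0,2m)$. Expanding $\nu^{*m}$ gives
$$P(m+hy)=h(2q)^{-m}\sum_xR_A(x)\,p(y-2mx).$$
At most one summand is nonzero at each $y$, so
$$\frac v{c!}\int_0^\infty P(y)^c\,dy=\Lambda\,\mathcal E(A),\qquad\Lambda:=\frac{v\,\chi\,h^{c+1}}{c!\,(2q)^n}.\tag{7}$$

**Step 2: $\Lambda$ is not zero.** The Fourier transform of $p(m+\cdot)$ is
$$(-1)^{m+1}\,\frac{(2\sin(\xi/2))^{2m}}{\xi^2}.$$
It is bounded, integrable, of constant sign and nonzero almost everywhere. Up to a positive factor, $\chi$ is its $c$-fold convolution evaluated at zero. For $c\ge2$ this is an integral over $\mathbb R^{c-1}$ of a function of constant sign that is nonzero almost everywhere. Hence $\chi\ne0$. For $c=1$ it is instead the transform at zero, which vanishes, in agreement with the Pollaczek–Khinchine formula.

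The function $p$ is linear between consecutive integers and takes integer values at them. A linear piece with end values $x,y$ contributes $(c+1)^{-1}\sum_{i=0}^cx^iy^{c-i}$ to $\chi$. So $(c+1)\chi$ is a nonzero integer, computable in polynomial time. Since $v\ge1/n!$,
$$|\Lambda|\ge\frac{h^{c+1}}{(c+1)!\,n!\,(2q)^n}.$$

Let $h$ be the largest power of $1/2$ for which
$$\varepsilon\le\frac\theta{3n}\qquad\text{and}\qquad 2n^3\,15^n\varepsilon^{c+2}\le\frac{|\Lambda|}4.\tag{8}$$
The two sides of the second inequality scale as $h^{c+2}$ and $h^{c+1}$. By (6), both $h$ and $|\Lambda|$ are therefore at least $2^{-O(N)}$.

By Lemma 3(ii), (7) and (8), an approximation to $I_n^c(\nu)$ within $|\Lambda|/8$ gives $\mathcal E(A)$ after division by $\Lambda$ and rounding. Formula (3) amplifies errors by at most $(2e)^n$. It thus suffices to find each $\omega_n(G_{i/n})$ to $O(N)$ binary places.

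**Step 3: obtaining the coefficients.** Fix $G=G_{i/n}$ and $\eta\in[\lambda,(1+\theta/3)\lambda]$. Let $G'$ be obtained by multiplying all service times by $\eta/\lambda$. It lies on $[1,1+\theta]$, because $(1+\theta/3)^2\le1+\theta$. Changing the unit of time gives
$$\alpha_T(c;\eta,G)=\alpha_{\eta T/\lambda}(c;\lambda,G')\qquad(T\le\infty).$$
Calls at the fixed rate $\lambda$ therefore supply $L_\infty(\eta)$ in the stationary version, and $\bar L_{2n+3}(\eta)$ in the transient version.

By (2) and Lemma 1, both functions are analytic and bounded by $C$ on $\Omega$, and both have $\omega_n(G)$ as their coefficient of $\eta^{n+1}$. Lemma 2 recovers this coefficient to the required accuracy.

**Step 4: conclusion.** We have counted satisfying assignments in time $\operatorname{poly}(N)$, using calls of size $\operatorname{poly}(N)$ and tolerance at least $2^{-C_1N}$, for a constant $C_1$. This counting problem is #P-complete (Valiant 1979), which proves (i).

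For (ii), repeat each call $O(\log N)$ times and take the median. An algorithm with the stated running time would then decide 3-SAT with bounded error in time $\operatorname{poly}(N)\,2^{\kappa C_1N}$. This contradicts Assumption 2 when $\kappa<s_*/C_1$. □

### 4.3 Selecting the Number of Servers

Selection depends only on a difference of two queue lengths, so the hard parts could in principle cancel. Lemma 3 prevents this, because the two terms have different orders in $\varepsilon$.

**Theorem 3** Let Assumption 1 hold, with any $c\ge1$. Both conclusions of Theorem 2 hold for both versions of Selection. In particular, finding an exact minimizer of $f$ on $\{c,c+1\}$ is #P-hard.

*Proof of Theorem 3.* Choose the constants of Lemma 1 to serve for both $c$ and $c+1$. Put $\Gamma=\alpha_T(c;\lambda,G)-\alpha_T(c+1;\lambda,G)$, which lies in $[0,C]$. The answer $c$ implies $\Gamma\le\beta+\delta$, and the answer $c+1$ implies $\Gamma\ge\beta-\delta$. Bisection on $\beta$ therefore finds $\Gamma$ to within $2\delta$ in $O(\log(1/\delta))$ calls. For a randomized algorithm, take a majority vote at each call.

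Apply Step 3 of the preceding proof, followed by (3), to this difference. This yields $I_n^c(\nu)-I_n^{c+1}(\nu)$ to $O(N)$ binary places, using tolerances of at least $2^{-O(N)}$.

If $c\ge2$, use the same construction as before. As $n\ge2c>c+1$, Lemma 3(i) gives $|I_n^{c+1}(\nu)|\le n\,15^n\varepsilon^{c+2}$. The factor $2$ in (8) absorbs this extra error, so rounding still recovers $\mathcal E(A)$.

If $c=1$, use the construction for two servers. For one server, the Pollaczek–Khinchine formula gives $\omega_n(G)=\frac12\big(\int s^2\,dG\big)\big(\int s\,dG\big)^{n-1}$. The mean is constant along $G_t$, so this is affine in $t$, and $I_n^1(\nu)=0$. The difference is thus $-I_n^2(\nu)$, which again determines $\mathcal E(A)$.

Step 4 of the preceding proof completes both cases. □

In the streaming problem, the statistical error after $t$ periods has order $t^{-1/2}$. Consider any routine that replaces the simulation loop and solves the current model to that tolerance, for every listed service distribution. Under Assumption 2, it cannot run in time $t^{o(1)}$ times a polynomial in the size of the model. This holds even when the only choice is between one server and two.

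## 5 CONCLUSION

For service distributions given as lists in binary, evaluating an $M/G/c$ queue with fixed $c\ge2$ is polynomial-time equivalent to #P. So is choosing between two adjacent staffing levels. Under the randomized exponential time hypothesis, a power of the inverse tolerance is both necessary and sufficient in the running time.

These are worst-case statements about high accuracy. The exponent $\kappa$ supplied by the proof is very small, and we do not claim that the Monte Carlo exponent $2$ is optimal. The hard instances use service times with many digits. Theorem 1(iii) shows that, for fixed $c$, the stationary problem is easy on a coarse grid. We leave open the best exponent, and whether hardness returns on a coarse grid when $c$ is part of the input.

## A APPENDIX

### Uniform analyticity

*Proof of Lemma 1.* Place the marked Poisson input on $(-\infty,0]$. Let $Y_t$ be the queue length, or the virtual waiting time, at time zero when only arrivals in $[-t,0]$ are admitted. Then $Y_t$ increases to its stationary version $Y_\infty$, and $y_t=\mathbb E[Y_t]$.

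(i) Choose $\lambda'>\lambda$ with $\lambda'(1+\theta)<c$. For $\eta\le\lambda'$, the system is dominated by a stationary $M/D/c$ queue with arrival rate $\lambda'$ and service time $1+\theta$. At multiples of $1+\theta$, the population of that queue follows
$$Z_{i+1}=(Z_i-c)^++\operatorname{Poisson}(\lambda'(1+\theta)).$$
This irreducible chain satisfies a geometric drift condition with test function $e^{uZ}$, for small $u>0$. Its stationary law therefore has an exponential moment, and the stationary probability of avoiding zero for $i$ steps decays geometrically.

If the dominating queue is empty at some time in $[-t,0]$, then $Y_t=Y_\infty$. Also, $Y_\infty$ is at most twice its population at time zero. The Cauchy–Schwarz inequality gives constants $C_0,\gamma>0$, independent of $G$, such that
$$0\le y_\infty(\eta)-y_t(\eta)\le C_0e^{-\gamma t}\qquad(t\ge0,\ 0\le\eta\le\lambda').\tag{9}$$

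(ii) For $t\le t'\le t+1$, condition on the number of arrivals in $[-t',0]$. This writes $y_{t'}(\eta)-y_t(\eta)$ as $e^{-\eta t'}$ times an entire power series with nonnegative coefficients.

Take $\varrho=\min\{\lambda'-\lambda,\gamma/4\}$. On $\Omega$ we have $|z|\le\lambda'$ and $|z|-\operatorname{Re}z\le2\varrho$. By (9),
$$|y_{t'}(z)-y_t(z)|\le e^{(|z|-\operatorname{Re}z)t'}\big(y_{t'}(|z|)-y_t(|z|)\big)\le C_0e^{\gamma/2}e^{-\gamma t/2}.$$
Summing over steps of length at most one, starting from $y_0=0$, gives a uniform bound and uniform convergence on $\Omega$.

(iii) If $Y_t\ne Y_\infty$, the stationary system is nonempty throughout $[-t,0]$. Suppose that $i$ customers have arrived since it was last empty. That time is at least $-2i$, so $i\ge t/2>j$. Moreover $[-2i,0]$ contains at least $i$ arrivals, and $Y_\infty\le2i$. Hence, as $\eta\downarrow0$,
$$0\le y_\infty(\eta)-y_t(\eta)\le\sum_{i>j}2i\,\frac{(2\eta i)^i}{i!}\le\sum_{i>j}2i\,(2e\eta)^i=O(\eta^{j+1}).\qquad\square$$

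### Numerical continuation

*Proof of Lemma 2.* Fix an integer $J$ so large that $d=\lambda/J$ satisfies $50d<\varrho$ and $d\le\lambda\theta/3$. For $x\in[0,\lambda]$, interpolate $g$ at the points $x+id/k$, $0\le i\le k$. We bound the error on the disc $|z-x|\le d$.

Hermite's remainder formula, on the circle of radius $50d$ about $x$, bounds the error for exact data by $C(50/49)(2/49)^{k+1}$. The absolute values of the Lagrange basis polynomials sum to at most
$$\sum_{i=0}^k\frac{(2d)^k}{(d/k)^k\,i!\,(k-i)!}=\frac{(4k)^k}{k!}\le(4e)^k .$$
So, for $k$ larger than a constant, data accurate to $2^{-5k}$ give a polynomial within $2^{-k}$ of $g$ on the disc.

The disc contains $[x-d,x]$, so this polynomial supplies the data for the same step at $x-d$. Apply the step at $x=\lambda,\lambda-d,\dots,0$, with degrees $5^Jk,5^{J-1}k,\dots,k$. Initial data accurate to $2^{-5^{J+1}k}$ give a polynomial within $2^{-k}$ of $g$ on $|z|\le d$.

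By Cauchy's estimate, its $j$th coefficient has error at most $2^{-k}d^{-j}$, so $k=O(j+b)$ suffices. Since $J$ is constant, exact rational arithmetic takes polynomial time. □
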